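# Which Counting Queries Admit a Differentially Private TopDown Mechanism?

Claude

*Autonomous unpublished manuscript*

## Abstract

A TopDown mechanism fixes the private table of a region before dividing it among the subregions. `InfTDA` (Boninsegna, 2025) shows that this approach gives accurate synthetic data for hierarchical queries. This paper determines, up to a polynomial, the best TopDown error for **every workload of counting queries and every dataset size** $n$. Let $\lambda_n$ be the largest ratio $N/s$ such that some $s$ queries cut the attribute universe into $N\le n$ cells. A polynomial-time TopDown mechanism achieves error $\tilde O(\lambda_n d^2)$ on a geography of depth $d$. Every TopDown mechanism has error $\tilde\Omega(\lambda_n^{1/6})$, even with two regions and unlimited computation. Consequently, TopDown achieves polylogarithmic error exactly when, on any $n$ attribute values, all queries are unions of polylogarithmically many nodes of a single hierarchy.

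## 1 Introduction

Let $D$ be a dataset of at most $n$ records from $\mathcal A\times\{0,1\}^d$. The first component holds a person's attributes, such as age, sex and nationality. The second locates the person in a geographic hierarchy. A workload $W$ lists predicates on $\mathcal A$ that must be counted in every region. The goal is a differentially private (DP) synthetic dataset that preserves these counts.

The TopDown approach of the US Census Bureau [1] first produces a non-negative national table, then divides it among the states, and continues down the geography. Boninsegna [2], extending work with Silvestri [3], proved that `InfTDA` answers the hierarchical queries at level $k$ with error $\tilde O(\sqrt{k^3d})$. The broader aim stated in [2] is to preserve marginals, and the Census also asks many overlapping queries in each region. This paper identifies the workloads to which such a guarantee can be extended.

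**Related Work.** Hay et al. [4] introduced consistency post-processing for hierarchical counts. The guarantees in [2, 3] add non-negativity and integrality, for one count per node. Ghazi et al. [5] improve the Census algorithm by computing optimal linear estimates before its constrained TopDown pass. Their optimality theorem concerns the problem without inequality constraints. Bun et al. [6] and Babashah et al. [7] extend synthetic records one feature at a time, with guarantees for particular workloads such as sliding windows.

Without the TopDown requirement, the optimal error on large datasets is determined up to logarithmic factors by hereditary discrepancy, or equivalently by a factorization norm $\gamma$ [8, 9, 10]. Requiring synthetic data can cost logarithmic factors in the error of individual queries [11], and can be computationally hard [12]. The obstacle studied here is unconditional, and it can be polynomial in $n$ when $\gamma$ is constant. It is governed by the spanning paths of low crossing number of Chazelle and Welzl [13].

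**Contributions.** The *cell density* $\lambda_n(W)$ is the largest number of cells per query formed by a sub-workload with at most $n$ cells. For constant $\varepsilon$ and $\delta=n^{-2}$, Theorems 1 and 2 give

$$\tilde\Omega\left(\max\left\{\lambda_n^{1/6},\ \frac{\sqrt{\lambda_n}}{\gamma^2}\right\}\right)\ \le\ \text{optimal TopDown error}\ \le\ \tilde O(\lambda_n d^2).$$

The upper bound is attained by a new mechanism, `PathTDA`. Its error at level $k$ is $\tilde O(\lambda_n\sqrt{k^3d})$, which recovers the bound of `InfTDA` on a binary hierarchy when only totals are counted. Its dependence on $|\mathcal A|$ and $|W|$ is polylogarithmic, even when the dataset is much smaller than the universe.

The lower bound is a converse to [2]: the existence of an accurate TopDown mechanism forces the workload to be nearly hierarchical (Corollary 1). The exponents $1/6$ and $1$ do not match, so the characterization holds up to a polynomial. The exponent $1$ cannot be lowered (Theorem 3).

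## 2 Preliminaries

**Tables and Workloads.** Assume $n\ge3$ and $d\ge1$. A region at level $k$ is a string $u\in\{0,1\}^k$. Its table $h_u\in\mathbb N_0^{\mathcal A}$ counts the records whose location begins with $u$, so $h_u=h_{u0}+h_{u1}$. The root table is written $h$, and $h(C)=\sum_{a\in C}h(a)$. A workload $W$ is a set of functions $w:\mathcal A\to\{0,1\}$ that contains the constant $1$.

A mechanism receives a dataset with at most $n$ records and returns one of the same size, with tables $\bar h_u$. Its error at level $k$ is

$$\mathrm{err}_k=\max_{u\in\{0,1\}^k}\ \max_{w\in W}\ |\langle w,h_u-\bar h_u\rangle|.$$

For $\alpha\ge1$, it is *$\alpha$-accurate* if $\mathbb E\,\mathrm{err}_k\le\alpha$ for all inputs and all $0\le k\le d$.

**Definition 1** (TopDown Mechanism). *A mechanism is TopDown if, for every $k$, the distribution of $(\bar h_u)_{u\in\{0,1\}^k}$ depends on the input only through $(h_u)_{u\in\{0,1\}^k}$.*

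The definition allows any measurements and any optimizer. It includes `InfTDA`. It also includes the algorithms of [1, 5] when invariants and other data-dependent constraints are omitted, since an unbiased linear estimate of $h_u$ is $h_u$ plus data-independent noise.

**Cell Density.** A *cell* of $S\subseteq W$ is a maximal non-empty subset of $\mathcal A$ on which all queries of $S$ are constant.

**Definition 2** (Cell Density).

$$\lambda_n=\lambda_n(W)=\max\left\{\frac{\mathrm{cells}(S)}{|S|}\ :\ \emptyset\ne S\subseteq W,\ \mathrm{cells}(S)\le n\right\}.$$

**Observation 1.** *Any $s$ queries with $1\le s\le n/(2\lambda_n)$ have at most $\lambda_ns$ cells.*

Indeed, by induction the first $s-1$ queries have at most $n/2$ cells. All $s$ therefore have at most $n$ cells, and Definition 2 applies.

The *crossing number* of an ordering of $R\subseteq\mathcal A$ is the largest number of times that one query changes value along it. Let $\kappa_n$ be the least number such that every $R$ with $|R|\le n$ has an ordering of crossing number at most $\kappa_n$. The following form of the result of [13] is proved in Appendix A.

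**Lemma 1** (Spanning Paths). *We have $\lambda_n-1\le\kappa_n\le O(\lambda_n\log^2n+\log|W|)$. An ordering meeting the upper bound can be found in polynomial time.*

The *factorization norm* $\gamma(W)$ is the least $\gamma$ for which $w(a)=\langle l_w,r_a\rangle$ with $\|l_w\|_2\le1$ and $\|r_a\|_2\le\gamma$. A mechanism that is not TopDown can add Gaussian noise to every $\sum_ah_u(a)r_a$, and return the dataset that best fits all the resulting answers in maximum error. This achieves error $\tilde O(\gamma d/\varepsilon)$.

**Differential Privacy.** Neighbouring datasets differ by the substitution of one record. A mechanism is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbours and all events $E$.

Discrete Gaussian noise $\mathcal N_{\mathbb Z}(0,\sigma^2)$ is $\sigma$-subgaussian. Added to integer queries of $\ell_2$-sensitivity $\Delta_2$, it gives $\rho$-zCDP with $\rho=\Delta_2^2/(2\sigma^2)$ [14]. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [15].

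## 3 TopDown Mechanisms and Cell Density

This section presents `PathTDA` and then the lower bound. The mechanism privately replaces the universe by a small set of representatives and arranges them along a path. It then applies Chebyshev minimization, as in `InfTDA`, to the prefix sums along that path.

**PathTDA.** For a vector $z$ indexed by an ordered set $R$, let $\|z\|_{\rm pre}=\max_t|z_1+\dots+z_t|$. For a table $g_u$ on $R$, let $\tilde g_u$ be the vector whose prefix sums are the estimates of the binary tree mechanism [16, 17]. The noise parameters, including $\eta$ and $B$ below, are set in Appendix A.

> **Algorithm 1: `PathTDA`**
>
> 1. Run `Compress` on $h$, obtaining a set $R$ and a replacement rule.
> 2. Apply the rule independently to the attributes of each record. Call the resulting tables $g_u\in\mathbb N_0^R$.
> 3. Order $R$ using Lemma 1.
> 4. Choose $\bar h\in\mathbb N_0^R$ of total $|D|$ that minimizes $\|\bar h-\tilde g\|_{\rm pre}$.
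> 5. For $k=0,\dots,d-1$ and each $u\in\{0,1\}^k$ with $\bar h_u\ne0$, choose $\bar h_{u0},\bar h_{u1}\in\mathbb N_0^R$ that sum to $\bar h_u$ and minimize $\max_b\|\bar h_{ub}-\tilde g_{ub}\|_{\rm pre}$.
> 6. Return the tables at level $d$.

**Compress.** A path through all of $\mathcal A$ can have crossing number far above $\lambda_n$, while a path through the actual records is not private. `Compress` finds at most $n$ representatives such that, for every query, few records change their answer when replaced.

It refines a partition whenever many records lie on the smaller side of a query, with size measured in the public universe. As in the halving algorithm [18], one record contributes to at most $\log_2|\mathcal A|$ refinements. This bounds both the number of refinements and the privacy loss.

> **Algorithm 2: `Compress`**
>
> Set $U=\mathcal A$, $\nu=n$ and $\tau=8B$. While $\tau<\nu$, perform the following round.
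>
> 1. Set $\mathcal P=\{U\}$. For each $w\in W$ in turn:
>    - Let $M_w$ be the union, over $C\in\mathcal P$, of the smaller of $C\cap w^{-1}(0)$ and $C\cap w^{-1}(1)$, with a fixed tie rule.
>    - If $h(M_w)+\mathrm{Logistic}(1/\eta)\ge\tau$, *accept* $w$: split every part by $w$, discard empty parts, and reset $M_w=\emptyset$.
> 2. If $|\mathcal P|>\nu/(8B)$, double $\tau$ and end the round.
> 3. For $C\in\mathcal P$, set $m_C=\lceil h(C)+\mathrm{Laplace}(1/\eta)-B\rceil$. Call $C$ *heavy* if $m_C\ge2B$.
> 4. By linear programming, choose a distribution $\pi_C$ on each heavy $C$ so as to minimize $\max_w\sum_{C\text{ heavy}}m_C\pi_C(M_w)$.
> 5. For each heavy $C$, draw a multiset $R_C$ of $m_C$ independent samples from $\pi_C$, and remove $C$ from $U$. Halve $\nu$.
>
> Let $R$ be the union of all $R_C$, or any single point if there are none. The rule replaces a point of a heavy part $C$ by a uniform element of $R_C$. It replaces the points left in $U$ by a fixed element of $R$.

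**Theorem 1** (Utility and Privacy of `PathTDA`). *Let $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2)$. For every workload, `PathTDA` is an $(\varepsilon,\delta)$-DP TopDown mechanism. It runs in expected polynomial time when $W$ is given as a matrix. With probability at least $1-\beta$, for all $k$,*

$$\mathrm{err}_k\le\frac{\lambda_n}{\varepsilon}\sqrt{(k+1)^3d}\cdot\mathrm{polylog}\left(\frac{n|\mathcal A||W|}{\beta\delta}\right).$$

*Proof.* `Compress` reads only the root table, the replacement rule ignores locations, and level $k$ uses only measurements from levels at most $k$. The mechanism is therefore TopDown. The other claims are proved in Appendix A. ∎

The error never exceeds $n$, so taking $\beta=1/n$ shows that `PathTDA` is $\tilde O(\lambda_nd^2/\varepsilon)$-accurate.

**Lower Bound.** A TopDown mechanism chooses its root table without knowing how the population is divided. One region might contain exactly the people on whom a linear combination $g$ of the queries is positive. The root table must therefore not underestimate, in expectation, the sum of $g_+=\max(g,0)$. When $\lambda_n$ is large, a positive combination of such functions with small total weight can recognize the records of a random dataset, which contradicts privacy.

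**Theorem 2** (Lower Bound for Every Workload). *There is an absolute constant $c$ such that every $\alpha$-accurate $(\varepsilon,\delta)$-DP TopDown mechanism with $\delta\le1/(2n)$ satisfies*

$$\alpha\ \ge\ \frac{e^{-\varepsilon}}{c\log^cn}\cdot\max\left\{\lambda_n^{1/6},\ \frac{\sqrt{\lambda_n}}{\gamma(W)^2}\right\}.$$

The proof is in Appendix B. It uses one geographic split, and it needs privacy only for the root table. For $\rho$-zCDP with constant $\rho$, the theorem applies with $e^\varepsilon=n^{o(1)}$.

**Corollary 1** (Characterization). *Take $\varepsilon=1$ and $\delta=n^{-2}$. Consider a sequence of problems in which $d$, $\log|\mathcal A|$ and $\log|W|$ are at most $\mathrm{polylog}(n)$. The following are equivalent.*

1. *Some DP TopDown mechanism is $\mathrm{polylog}(n)$-accurate.*
2. *$\lambda_n\le\mathrm{polylog}(n)$.*
3. *Every set of at most $n$ points of $\mathcal A$ is the leaf set of a tree in which each query selects a union of $\mathrm{polylog}(n)$ complete subtrees.*

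*The same holds with $n^{o(1)}$ in place of $\mathrm{polylog}(n)$ throughout.*

*Proof.* Theorems 1 and 2 show that (1) and (2) are equivalent. Given (2), build a balanced binary tree over the ordering of Lemma 1. Each query is a union of at most $\kappa_n+1$ intervals, and each interval is a union of $O(\log n)$ subtrees. Given (3), the left-to-right order of the leaves has polylogarithmic crossing number, and $\lambda_n\le\kappa_n+1$. ∎

The following examples take $n\ge|\mathcal A|$ and constant $\varepsilon$.

- **Intervals of one ordered attribute** have $\lambda_n\le2$, so `PathTDA` is accurate.
- **Row and column totals** of a table with structural zeros correspond to a bipartite graph of permitted entries. Here $\lambda_n$ is within an additive $2$ of the largest edge-to-vertex ratio of a subgraph, and $\gamma\le\sqrt3$. TopDown is thus accurate exactly when all subgraphs are sparse, whereas an unrestricted mechanism is always accurate.
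- **One-way marginals of $m$ binary attributes** have $\lambda_n\ge2^m/m$ and $\gamma\le\sqrt{m+1}$. With two regions, TopDown has error at least $2^{m/2}/\mathrm{poly}(m)$, against $\tilde O(\sqrt m)$ for an unrestricted mechanism.

Finally, the linear dependence on $\lambda_n$ in Theorem 1 is needed in general. The proof is in Appendix C.

**Theorem 3** (Optimality of the Upper Exponent). *Let $m=t^2$, $\mathcal A=\{0,1\}^m\times\{0,1\}^m$, $n=|\mathcal A|$ and $d\ge t+1$. Let $W$ contain the queries that fix a prefix of either one of the two strings. Every $\alpha$-accurate $(\varepsilon,1/(2n))$-DP TopDown mechanism has $\alpha\ge e^{-\varepsilon}\lambda_n^{1-o(1)}$ as $t\to\infty$.*

## 4 Conclusions and Open Questions

Cell density determines, up to a polynomial, the accuracy available to TopDown mechanisms. Workloads of small density are nearly hierarchical and are handled by `PathTDA`. For the others, no choice of measurements or optimizer is sufficient: the root table must depend on how the population is divided among the regions.

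The best universal exponent in Theorem 2 remains open. It is also open whether a finer parameter determines the TopDown error up to logarithmic factors, and how exact regional invariants change the answer.

## A Utility and Privacy of `PathTDA`

We first prove the bound on spanning paths, using the reweighting argument of [13].

*Proof of Lemma 1.* Let $S$ attain $\lambda_n$, and take one point from each of its cells. In any ordering, each consecutive pair is separated by a query of $S$. Thus $\kappa_n\ge(\mathrm{cells}(S)-1)/|S|\ge\lambda_n-1$.

For the upper bound, fix a distribution on $W$ and a set of $2\le p\le n$ points. Let $t$ be the smallest probability with which a random query separates a pair of these points. If $t>0$, a union bound shows that some set of $s\le\lceil2\ln p/t\rceil\le4\ln p/t$ queries separates all pairs. Either Observation 1 gives $p\le\lambda_ns$, or $p\le n<2\lambda_ns$. In all cases $t\le8\lambda_n\ln n/p$.

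Give every query weight one. Repeatedly join the remaining pair separated by the least total weight, discard one of its points, and double the weights of the queries that separate it. This builds a spanning tree of $R$. The final total weight is at most

$$|W|\prod_{p=2}^n\left(1+\frac{8\lambda_n\ln n}{p}\right)\le|W|\,e^{8\lambda_n\ln^2n}.$$

A query that separates $j$ tree edges has weight $2^j$, so $j=O(\lambda_n\log^2n+\log|W|)$. A depth-first order has at most twice as many crossings. ∎

**Parameters.** For a sufficiently large constant $c$, set

$$\Lambda=\ln\frac{n|\mathcal A||W|}{\beta\delta},\qquad J=\lceil\log_2n\rceil,\qquad H=1+\log_2|\mathcal A|,$$

$$\varepsilon_0=\frac{\varepsilon}{8J},\qquad\delta_0=\frac{\delta}{6J},\qquad\eta=\frac{\varepsilon_0}{4(H+\ln(1/\delta_0))},\qquad B=\frac{c\Lambda}{\eta}=O(\Lambda^3/\varepsilon).$$

Each round of `Compress` halves $\nu/\tau$, so there are at most $J$ rounds.

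**Lemma 2** (Privacy of `Compress`). *`Compress` is $(\varepsilon/2,\delta/2)$-DP.*

*Proof.* The argument follows the charging analyses of [19, 20]. Fix the outcomes of earlier rounds, and let $D'$ be $D$ with one added record, of attribute value $a$. The transcript of step 1 determines the tested sets $M_w$. Call a test *relevant* if $a\in M_w$. Every accepted relevant test at least halves the part containing $a$, so their number $A$ is at most $H$.

Let $p_w$ be the conditional acceptance probability under $D$, and let $Y$ be the sum of $p_w$ over the relevant tests. Under $D'$, the acceptance odds of a relevant test are multiplied by $e^\eta$, and other tests are unchanged. The likelihood ratio of a transcript is therefore

$$\frac{\Pr_{D'}}{\Pr_D}=e^{\eta A}\prod_{w\text{ relevant}}\frac1{1+(e^\eta-1)p_w}\ \in\ [e^{-2\eta Y},\,e^{\eta H}].$$

A Bernoulli variable $X$ of mean $p$ has $\mathbb Ee^{-X}\le e^{-p/2}$. Applying this test by test gives $\mathbb E_De^{Y/2-A}\le1$. Hence $Y\le2(H+\ln(1/\delta_0))$ except with probability $\delta_0$ under $D$. Step 1 is thus $(\varepsilon_0,\delta_0)$-DP for adding or removing a record.

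Step 3 is $\varepsilon_0$-DP, and the other steps are post-processing. Composition over the rounds gives $(\varepsilon/4,\delta/6)$-DP for one addition or removal. A substitution consists of two such changes, which gives the claim. ∎

**Lemma 3** (Utility of `Compress`). *With probability at least $1-\beta/2$, we have $|R|\le n$, and for each $w\in W$ the replacement changes the value of $w$ on $O(\lambda_nJHB)$ records.*

*Proof.* With probability at least $1-\beta/4$, all logistic and Laplace variables have magnitude at most $B$. Fix such values. Then accepted tests have $h(M_w)\ge\tau/2$, rejected tests have $h(M_w)\le2\tau$, and $h(C)-2B\le m_C\le h(C)$.

Heavy parts therefore have $h(C)\le2m_C$, and the other parts have $h(C)<4B$. A round that passes step 2 leaves at most $\nu/2$ records in $U$, so $h(U)\le\nu$ is invariant. The heavy parts of all rounds are disjoint, so $|R|\le n$.

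*The threshold stays small.* In one round, each record is counted in at most $H$ accepted tests. The number $s$ of accepted queries is thus at most $2\nu H/\tau$. If $\tau\ge16\lambda_nHB$, then $s\le\nu/(8\lambda_nB)$. Observation 1 and $\nu>8B$ then give

$$|\mathcal P|\le\max(1,\lambda_ns)\le\nu/(8B),$$

and $\tau$ is not doubled. Hence $\tau\le32\lambda_nHB$ throughout.

*Few answers change.* Consider a round that passes step 2. For every part $C$, the query $w$ is constant on $C\setminus M_w$. A replacement inside $C$ can change $w$ only if the old or the new point lies in $M_w$.

At most $2\tau$ old points lie in $M_w$. Taking $\pi_C$ to be the empirical distribution of the records in $C$ shows that the linear program has value at most $2\tau$.

A sum of independent Bernoulli variables with mean at most $\mu$ exceeds $6\mu$ with probability at most $2^{-6\mu}$. Apply this first to the representatives: at most $12\tau$ of them lie in $M_w$. Since $h(C)\le2m_C$, the expected number of new points in $M_w$ is then at most $24\tau$. A second application bounds their number by $144\tau$. As $\tau\ge c\Lambda$, these bounds hold for all rounds and queries with probability at least $1-\beta/4$.

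At termination at most $\nu\le\tau$ records remain in $U$. Summing over the rounds proves the lemma. ∎

The next lemma shows that accuracy in prefix sums can always be passed to the children.

**Lemma 4** (Splitting). *Let $g_0,g_1,z\in\mathbb N_0^R$ and $g=g_0+g_1$. There are $z_0,z_1\in\mathbb N_0^R$ with $z_0+z_1=z$ and $\|z_b-g_b\|_{\rm pre}\le\|z-g\|_{\rm pre}$ for $b=0,1$.*

*Proof.* List the records of $g$ in the order of $R$, and write down their labels $b$. Extend this sequence by zeros. Let $F_b(j)$ count the labels equal to $b$ among the first $j$. List the records of $z$ in order, and give the $j$-th record the $j$-th label.

If a prefix of $R$ contains $i$ records of $g$ and $j$ records of $z$, then it contains $F_b(i)$ records of $g_b$ and $F_b(j)$ records of $z_b$. The claim follows from $|F_b(i)-F_b(j)|\le|i-j|$. ∎

*Proof of the remaining claims in Theorem 1.* Let $L=1+\lceil\log_2|R|\rceil$ and $\rho=\varepsilon^2/(64\ln(2/\delta))$. To form $\tilde g_u$, add $\mathcal N_{\mathbb Z}(0,(d+1)L/\rho)$ to the count of each dyadic interval of $R$. Estimate each prefix by a sum of at most $L$ of these counts.

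Fix the output of `Compress`. The replacements of neighbouring datasets can be coupled so that they differ in at most one record. The dyadic counts of all regions have squared sensitivity at most $2(d+1)L$. This stage is therefore $(\varepsilon/2,\delta/2)$-DP, and Lemma 2 completes the privacy proof.

Assume the event of Lemma 3. Subgaussian tails and a union bound show that, with probability at least $1-\beta/2$, every region $u$ at every level $k$ satisfies

$$\|\tilde g_u-g_u\|_{\rm pre}\le Z_k:=O\left(L\sqrt{d(k+\Lambda)/\rho}\right).$$

Let $E_k=\max_{u\in\{0,1\}^k}\|\bar h_u-g_u\|_{\rm pre}$. The table $g$ is feasible in step 4, so $E_0\le2Z_0$. By Lemma 4, each problem producing level $k$ has optimum at most $E_{k-1}+Z_k$. This includes $\bar h_u=0$, where the split is forced. Hence $E_k\le E_{k-1}+2Z_k$, and $E_k\le2(k+1)Z_k$.

If the ordering has crossing number $\kappa$, summation by parts gives $|\langle w,z\rangle|\le(\kappa+1)\|z\|_{\rm pre}$. Therefore

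$$\mathrm{err}_k\le2(\kappa+1)(k+1)Z_k+O(\lambda_nJHB),$$

and Lemma 1 gives the stated bound.

At most $n$ regions are expanded per level. For a proposed objective value, each prefix sum of $\bar h_{u0}$ must lie in an interval, and so must each increment. The reachable values of each prefix sum form an integer interval, so one scan decides feasibility. Binary search and backtracking give an optimum. The root is handled in the same way. ∎

## B Lower Bound for TopDown Mechanisms

Fix a mechanism as in Theorem 2. Let $S$ attain $\lambda=\lambda_n$, and put $s=|S|$ and $N=\lambda s\le n$. We may assume $\lambda>2$, so $2\le s<N$.

Identify each cell with its *pattern* $x\in\{0,1\}^S$, and regard functions of patterns as functions on $\mathcal A$. In this appendix $\gamma=\gamma(S)$, so $1\le\gamma\le\gamma(W)$. The symbol $\lesssim$ hides a factor $c\log^cN$ with $c$ absolute. We prove

$$\gamma\lesssim e^\varepsilon\alpha\qquad\text{and}\qquad\sqrt\lambda\lesssim e^\varepsilon\alpha\gamma^2.\tag{1}$$

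These two inequalities imply Theorem 2.

**Consequences of Privacy.** Fix $2p$ disjoint non-empty sets $C_j^+,C_j^-\subseteq\mathcal A$, for $1\le j\le p\le n$, and one point in each. For uniform $\sigma\in\{+,-\}^p$, let $D_\sigma$ contain the point of $C_j^{\sigma_j}$ for each $j$, all at one fixed location. Let $f_\sigma$ equal $1$ on the chosen sets, $-1$ on their partners, and $0$ elsewhere.

**Lemma 5.** *Suppose an $(\varepsilon,1/(2n))$-DP algorithm returns $p$ records on input $D_\sigma$. In expectation, at least $e^{-\varepsilon}p/4$ of them lie outside the chosen sets.*

*Proof.* Let $G$ be the expected number in the chosen sets and $G'$ the expected number in their partners. Apply privacy to the count in $C_j^{\sigma_j}$, which lies in $[0,p]$, when $\sigma_j$ is flipped. Averaging over $\sigma$ and summing over $j$ gives

$$G\le e^\varepsilon G'+\frac{p^2}{2n}\le e^\varepsilon(p-G)+\frac p2.$$

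Thus $p-G\ge p/(2+2e^\varepsilon)\ge e^{-\varepsilon}p/4$. ∎

The first inequality in (1) follows by the discrepancy argument of [8]. The hereditary discrepancy $\mathrm{herdisc}(A)$ is the maximum, over column submatrices $A'$, of $\min_z\|A'z\|_\infty$ over sign vectors $z$. We use the theorem of [10] that a matrix with $s\ge2$ rows satisfies $\gamma(A)\le O(\log s)\,\mathrm{herdisc}(A)$.

*Proof that $\gamma\lesssim e^\varepsilon\alpha$.* Take any set of cells and pair all but at most one of them. Run the mechanism on $D_\sigma$. Choose $\sigma'$ so that $D_{\sigma'}$ best fits the output root table, in maximum error on $S$.

The difference of the root tables of $D_\sigma$ and $D_{\sigma'}$ assigns signs to both cells of every pair with $\sigma_j\ne\sigma'_j$. Its expected discrepancy is at most $2\alpha$. By Lemma 5, the fraction $f$ of such pairs has expectation at least $e^{-\varepsilon}/4$. Some outcome therefore has $f>0$ and discrepancy at most $8e^\varepsilon\alpha f$.

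Keep these signs and repeat on the remaining pairs. The successive fractions sum to at most $1+\ln N$. Hence $\mathrm{herdisc}(S)\le1+8e^\varepsilon\alpha(1+\ln N)$. ∎

**Consequences of Being TopDown.** Define the *deficit* of a function $f$ by

$$\Delta(f)=\max_{|D|\le N}\ \langle h-\mathbb E\bar h,\,f\rangle.$$

This functional is convex and positively homogeneous, so $\Delta(\mathbb Ef)\le\mathbb E\Delta(f)$ for random $f$. It vanishes on constants and satisfies $\Delta(f)\le2N\|f\|_\infty$. For any $p$ disjoint pairs of cells, Lemma 5 gives

$$\mathbb E_\sigma\Delta(f_\sigma)\ge e^{-\varepsilon}p/4.\tag{2}$$

We will bound the same quantity from above. From now on, coordinates of a pattern may be repeated. Write $\mathrm{rg}(\theta)=\max_x|\langle\theta,x\rangle|$, with the maximum over the $N$ patterns. Note that $\mathrm{rg}(\theta)\le\|\theta\|_1$.

**Lemma 6** (Convex Functions). *If $\psi$ is smooth and $0\le\psi''\le2$, then*

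$$\Delta\big(\psi(\langle\theta,x\rangle)\big)\le\alpha\|\theta\|_1\big(|\psi'(0)|+8\,\mathrm{rg}(\theta)\big).\tag{3}$$

*If $0\preceq A\preceq I$ is supported on $b$ coordinates and $x^\top Ax\le r^2$ for every pattern, then*

$$\Delta(x^\top Ax)\lesssim\alpha br.\tag{4}$$

*Proof.* Accuracy at the root gives $\Delta(\langle\theta,x\rangle)\le\alpha\|\theta\|_1$.

Let $g=\langle\theta,x\rangle-t$. Given a dataset, move the records with $g>0$ to region $1$ and the others to region $0$. Since the mechanism is TopDown, $\mathbb E\bar h$ does not change. Accuracy in region $1$ and $0\le\bar h_1\le\bar h$ give

$$\langle h,g_+\rangle=\langle h_1,g\rangle\le\mathbb E\langle\bar h_1,g\rangle+\alpha(\|\theta\|_1+|t|)\le\mathbb E\langle\bar h,g_+\rangle+\alpha(\|\theta\|_1+|t|).$$

So $\Delta(g_+)\le2\alpha\|\theta\|_1$ whenever $|t|\le\mathrm{rg}(\theta)$. Inequality (3) now follows from Taylor's formula, which for $|z|\le\mathrm{rg}(\theta)$ reads

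$$\psi(z)=\psi(0)+\psi'(0)z+\int_0^{\mathrm{rg}(\theta)}\big[\psi''(t)(z-t)_++\psi''(-t)(-z-t)_+\big]\,dt.$$

For (4), write $x^\top Ax=\mathbb E\langle\theta,x\rangle^2$ with $\theta\sim\mathcal N(0,A)$. Then $\mathbb E\|\theta\|_1^2\le b^2$ and $\mathbb E\,\mathrm{rg}(\theta)^2=O(r^2\log N)$. Apply (3) and Cauchy–Schwarz. ∎

**A Concave Function with Small Deficit.** Lemma 6 controls only convex functions. We next construct one concave quadratic that can cancel their curvature.

**Lemma 7.** *After appending repeated coordinates, for a total of $s'\lesssim s$, there is a matrix $0\prec\Sigma\preceq I$ with the following properties.*

1. *$\Sigma$ is block diagonal, and the original coordinates form one block.*
2. *$\Sigma_{ii}\gtrsim1$ for all $i$, and $(x-y)^\top\Sigma(x-y)\gtrsim1$ for distinct patterns $x,y$.*
3. *$x^\top\Sigma x\lesssim\gamma^2$ for every pattern.*
4. *$\Delta(-x^\top\Sigma x)\lesssim\alpha s\gamma$.*

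*Proof.* Let $L=\lceil\log_2s\rceil$. We first isolate coordinates by subsampling, as in [21]. Suppose two patterns differ in $z$ coordinates, with $2^{j-1}<z\le2^j$. A sample at rate $2^{-j}$ contains exactly one of these coordinates with probability at least $1/(2e)$.

Take $O(\log N)$ samples at each rate $2^{-j}$, $0\le j\le L$. By a union bound, we can fix $O(\log^2N)$ *groups* of coordinates such that any two patterns differ in exactly one coordinate of some group. Concatenate the groups, with $S$ as the first.

Let $G$ be the Gram matrix of the vectors $l_w$ in an optimal factorization, with the same repetitions. Then $G_{ii}\le1$ and $xx^\top\preceq\gamma^2G$ for every pattern.

Cut each group into consecutive *$j$-blocks* of length $2^j$, allowing a shorter last block. Let $G_j\succeq0$ keep only the entries of $G$ inside the $j$-blocks. Define

$$\Sigma_0=I,\qquad\Sigma_j=(I+G_1+\dots+G_j)^{-1},\qquad\Sigma=\Sigma_L.$$

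These matrices decrease in the semidefinite order, and $\Sigma_j$ is block diagonal over the $j$-blocks. The $L$-blocks are the groups, which proves property 1. Moreover $\Sigma_{ii}\ge1/(\Sigma^{-1})_{ii}\ge1/(L+1)$. Together with isolation, this proves property 2.

For a $j$-block $B$ with $j\ge1$, we have $x_Bx_B^\top\preceq\gamma^2G_{BB}\preceq\gamma^2(\Sigma_j^{-1})_{BB}$. Therefore

$$x_B^\top(\Sigma_j)_{BB}\,x_B\le\gamma^2.\tag{5}$$

This also holds for $j=0$, since $\gamma\ge1$. Summing (5) over the groups proves property 3.

Because $x$ is Boolean, $x^\top x=\sum_ix_i$. Hence

$$-x^\top\Sigma x=-\sum_ix_i+\sum_{j=0}^{L-1}x^\top(\Sigma_j-\Sigma_{j+1})x.$$

The linear term has deficit at most $\alpha s'$. On a $(j+1)$-block $B$, the matrix $\Sigma_j-\Sigma_{j+1}$ lies between $0$ and $I$, and its quadratic form is at most $2\gamma^2$ by (5). By (4), that block has deficit $\lesssim\alpha|B|\gamma$. Summing over the blocks and over $j$ proves property 4. ∎

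**Lemma 8** (Oscillating Functions). *Let $(\theta,\phi)$ be a random pair with $\mathbb E\,\theta\theta^\top\preceq T\Sigma$, where $T\ge1$. Then*

$$\Delta\big(\mathbb E\sin(\langle\theta,x\rangle+\phi)\big)\lesssim\alpha s\left(T\gamma+\sqrt{T\,\mathbb E\,\mathrm{rg}(\theta)^2}\right).$$

*Proof.* The function equals

$$\mathbb E\left[\sin(\langle\theta,x\rangle+\phi)+\tfrac12\langle\theta,x\rangle^2\right]+\tfrac12x^\top(T\Sigma-\mathbb E\,\theta\theta^\top)x-\tfrac T2x^\top\Sigma x.$$

For the first term, use (3), Cauchy–Schwarz and $\mathbb E\|\theta\|_1^2\le Ts'^2$. For the second, divide the matrix by $T$ and use (4) with property 3 of Lemma 7. For the third, use property 4. ∎

**Using the Maximality of $S$.** Removing one query from $S$ leaves at most $\lambda(s-1)$ cells. Thus, for each $i\in S$, there are at least $\lambda$ disjoint pairs of patterns that differ on $S$ only in coordinate $i$. These pairs yield many linear functions whose coefficient vectors are well spread.

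**Lemma 9.** *There are a number $0<\ell\lesssim\gamma^2$, a set $P$ of $|P|\gtrsim N/\ell$ patterns, and vectors $(u_y)_{y\in P}$ such that*

$$\langle u_y,y\rangle=1\qquad\text{and}\qquad\sum_{y\in P}u_yu_y^\top\preceq\frac{\lambda}{\ell^2}\,\Sigma.$$

*Proof.* Work in the original $s$ coordinates, and let $\Sigma'$ be the corresponding block of $\Sigma$. Define

$$A=\frac1\lambda\sum_xxx^\top,\qquad Q=(\Sigma'^{-1}+A)^{-1},\qquad\ell_x=x^\top Qx,\qquad t=\mathrm{tr}(QA)=\frac1\lambda\sum_x\ell_x.$$

Then $Q\preceq\Sigma'\preceq I$, so $\ell_x\lesssim\gamma^2$. With $Y=\Sigma'^{1/2}A\Sigma'^{1/2}$, we have

$$t=\mathrm{tr}\big(Y(I+Y)^{-1}\big)\le s,\qquad\Sigma'-Q=\Sigma'^{1/2}Y(I+Y)^{-1}\Sigma'^{1/2}.$$

It follows that $\mathrm{tr}\,\Sigma'\le t+\mathrm{tr}\,Q$.

If $x-x'=e_i$, then $Q_{ii}=(Qx)_i-(Qx')_i$. Squaring and summing over the disjoint pairs in direction $i$ gives $\lambda Q_{ii}^2\le2\sum_x(Qx)_i^2$. Summing over $i$, we obtain

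$$\frac\lambda s(\mathrm{tr}\,Q)^2\le2\sum_x\|Qx\|_2^2\le2\sum_x\ell_x=2\lambda t.$$

Thus $s\lesssim\mathrm{tr}\,\Sigma'\le t+\sqrt{2st}\le3\sqrt{st}$. This gives $t\gtrsim s$, and so $\sum_x\ell_x\gtrsim N$.

Sort the numbers $\ell_x$ in decreasing order. Since $\sum_j\ell_{(j)}\le(1+\ln N)\max_jj\ell_{(j)}$, some $j$ has $j\ell_{(j)}\gtrsim N$. Let $\ell=\ell_{(j)}$, let $P$ consist of the first $j$ patterns, and set $u_y=Qy/\ell_y$. Then $\langle u_y,y\rangle=1$ and

$$\sum_{y\in P}u_yu_y^\top\preceq\frac\lambda{\ell^2}QAQ\preceq\frac\lambda{\ell^2}Q\preceq\frac\lambda{\ell^2}\Sigma'.$$

Extend the vectors by zero on the repeated coordinates. ∎

We can now complete the proof. The last step uses random Fourier features [22]. Perturbing a random weight vector in a direction that depends on the labels is an idea from the memorization networks of Bubeck et al. [23].

*Proof that $\sqrt\lambda\lesssim e^\varepsilon\alpha\gamma^2$.* If $|P|=1$, then $\lambda\le N\lesssim\gamma^2$ and we are done. Otherwise, discard at most one pattern and arrange $P$ into $p\gtrsim N/\ell$ pairs. These pairs define $f_\sigma$. Put

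$$\mu=\sqrt\lambda/\ell,\qquad\Gamma=\max\Big\{1,\max_x\sqrt{x^\top\Sigma x}\Big\}\lesssim\gamma.$$

Lemma 9 gives $\sum_{y\in P}\langle u_y,x\rangle^2\le\mu^2\Gamma^2$ for every pattern $x$.

*Step 1: approximating $f_\sigma$.* Draw $\xi\sim\mathcal N(0,T\Sigma)$ and an independent uniform $\phi\in[0,2\pi)$. Let $\chi(x)=\cos(\langle\xi,x\rangle+\phi)$. Then

$$K(x,y):=2\,\mathbb E\,\chi(x)\chi(y)=\exp\left(-\tfrac T2(x-y)^\top\Sigma(x-y)\right).$$

By Lemma 7, we can choose $1\le T\lesssim1$ so that $K(x,y)\le N^{-2}$ for $x\ne y$. The matrix $K$ then has operator norm at most $2$. Define

$$v=\sum_{y\in P}f_\sigma(y)\chi(y)u_y.$$

For every $\sigma$ and every pattern $x$,

$$\Big|2\,\mathbb E_{\xi,\phi}\big[\chi(x)\langle v,x\rangle\big]-f_\sigma(x)\Big|=\Big|\sum_{y\in P\setminus\{x\}}f_\sigma(y)K(x,y)\langle u_y,x\rangle\Big|\le\frac{\mu\Gamma}N.\tag{6}$$

*Step 2: the size of $v$.* For fixed $\sigma$ and any vector $z$, the norm bound on $K$ gives $\mathbb E_{\xi,\phi}\langle v,z\rangle^2\le\sum_y\langle u_y,z\rangle^2$. Hence

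$$\mathbb E_{\xi,\phi}\,vv^\top\preceq\mu^2\Sigma.\tag{7}$$

For fixed $\xi$ and $\phi$, the quantity $\langle v,x\rangle$ is a linear combination of the independent signs $\sigma_j$. Its squared coefficients sum to at most $2\mu^2\Gamma^2$. Hoeffding's inequality gives

$$\Pr_\sigma[\mathrm{rg}(v)>t]\le2N\exp\big(-t^2/(4\mu^2\Gamma^2)\big).$$

Set $M=c\mu\Gamma\sqrt{\ln N}$ for a large constant $c$. Integrating this tail bound yields

$$\mathbb E\,\mathrm{rg}(v)^2\le M^2,\qquad\mathbb E\big[\mathrm{rg}(v)\,\mathbf 1\{\mathrm{rg}(v)>M\}\big]\le\mu\Gamma/N.\tag{8}$$

*Step 3: reduction to sines.* Fix a smooth, odd, $2\pi$-periodic function $\omega$ with $\omega(t)=t$ on $[-1,1]$ and $|\omega(t)|\le|t|$ everywhere. Its expansion $\omega(t)=\sum_{k\ge1}c_k\sin(kt)$ has $\sum_kk^2|c_k|=O(1)$. Let

$$F_\sigma(x)=2M\,\mathbb E_{\xi,\phi}\big[\chi(x)\,\omega(\langle v,x\rangle/M)\big].$$

By (6) and (8), $\mathbb E_\sigma\|F_\sigma-f_\sigma\|_\infty\le5\mu\Gamma/N$. Therefore $\mathbb E_\sigma\Delta(f_\sigma-F_\sigma)\le10\mu\Gamma$.

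With $\theta_k^\pm=\xi\pm kv/M$, the product formula for sine and cosine gives

$$F_\sigma(x)=M\sum_{k\ge1}c_k\,\mathbb E_{\xi,\phi}\big[\sin(\langle\theta_k^+,x\rangle+\phi)-\sin(\langle\theta_k^-,x\rangle+\phi)\big].$$

For each $\sigma$, inequality (7) shows that $\mathbb E_{\xi,\phi}\,\theta_k^\pm(\theta_k^\pm)^\top\preceq4k^2T\Sigma$. Averaging also over $\sigma$, Gaussian tails and (8) give $\mathbb E\,\mathrm{rg}(\theta_k^\pm)^2\lesssim k^2\gamma^2$.

A negative sign can be absorbed into the phase. So Lemma 8 and Jensen's inequality bound the expected deficit of each averaged sine, with either sign, by $\lesssim k^2\alpha s\gamma$. Summing over $k$ gives

$$\mathbb E_\sigma\Delta(f_\sigma)\lesssim M\alpha s\gamma+\mu\Gamma\lesssim\frac{\alpha s\gamma^2\sqrt\lambda}{\ell}.$$

By (2), the left side is $\gtrsim e^{-\varepsilon}\lambda s/\ell$. This proves the second inequality in (1), and hence Theorem 2. ∎

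## C Optimality of the Upper Exponent

*Proof of Theorem 3.* Put $q=2^m$. Any $s$ prefix queries on one string have at most $s+1$ cells. So $s_1$ queries on the first string and $s_2$ on the second have at most $q(\min(s_1,s_2)+1)$ cells, which gives $\lambda_n\le q$.

Let $\|f\|_{(k)}$ be the maximum of $|\langle h_u-\mathbb E\bar h_u,f\rangle|$ over all inputs and all regions $u$ at level $k$. This is a seminorm. Dividing the records of $u$ between its children by the sign of $f$, as in Lemma 6, gives

$$\langle h_u-\mathbb E\bar h_u,|f|\rangle\le2\|f\|_{(k+1)}.$$

If $\chi$ takes values $\pm1$ and $r=\|g\|_\infty$, then $\pm\chi g=|g\pm r\chi|-r$. Hence, for $k<d$,

$$\|\chi g\|_{(k)}\le2\|g\|_{(k+1)}+2r\|\chi\|_{(k+1)}+r\alpha.\tag{9}$$

Read each string as $t$ digits in base $b=2^t$. A function bounded by $1$ that depends on the first $j$ digits of one string has seminorm at most $\alpha b^j$ at every level. By (9), a product of two sign functions of this kind has seminorm at most $5\alpha b^j$ at all levels $k\le t$.

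Let $B_j$ be the largest $\|f\|_{(t-j)}$ over functions $|f|\le1$ of the first $j$ digits of both strings. Then $B_0\le\alpha$. For $j\ge1$, draw independent uniform $z,z'\in\{\pm1\}^b$. We have $f=\mathbb E[\chi g]$, where

$$\chi(x,y)=z_{x_j}z'_{y_j},\qquad g(x,y)=\sum_{i,i'}z_iz'_{i'}\,f\big((x_{<j},i),(y_{<j},i')\big).$$

Apply the subgaussian maximal inequality first over $z$, and then to the inner sums over $z'$. This gives $\mathbb E\|g\|_\infty\le2b\ln(2q^2)$. Inequality (9) now yields

$$B_j\le2b\ln(2q^2)\,\big(2B_{j-1}+11\alpha b^j\big).$$

By induction, $B_j\le(cm)^j\alpha b^{j+1}$ for an absolute constant $c$.

Apply Lemma 5 to a pairing of all $q^2$ points. Some $f_\sigma$ has $\|f_\sigma\|_{(0)}\ge e^{-\varepsilon}q^2/8$, so $B_t\ge e^{-\varepsilon}q^2/8$. Since $b^t=q$ and $t=\sqrt m$, we conclude that

$$\alpha\ge\frac{e^{-\varepsilon}q}{8(2cm)^{\sqrt m}}=e^{-\varepsilon}q^{1-o(1)}\ge e^{-\varepsilon}\lambda_n^{1-o(1)}.\qquad∎$$
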